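# Conditions for Exact Convex Relaxation of Rate-Limited Steering in Linear Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lossless convexification removes a nonconvex lower bound on the magnitude of an input, but its standard theory lets the input turn instantaneously. Liu has relaxed a turn-rate limit for a planar, forward-moving vehicle. We ask for which linear systems such a limit can be convexified without loss. We treat the constraint $|\dot u|\le w|u|$ on an input $u\in\mathbb R^m$, which covers any turn-rate limit when the magnitude is prescribed, and relax it to one linear matrix inequality of size $m+2$. Without pointing constraints, the relaxed reachable set is the convex hull of the true one, for all magnitude profiles and rate limits, if and only if every primer vector stays in a closed half-space. For integrator chains of lengths $k_1\le\dots\le k_m$, this means that $k_j\le j$ for some $j$. For an arbitrary linear system with a nonvanishing primer, and no pointing constraints except prescribed end directions, the relaxation can fail only if the primer turns, on some interval, by at least $\pi$ and by at least as much as the input is allowed to. Both thresholds are sharp. We deduce sufficient conditions under which fixed-time, rate-limited powered descent is solved globally by one convex problem.**

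***Index Terms*—Trajectory planning, Lossless convexification, Turn-rate limit, Linear matrix inequality, Powered descent**

## I. Introduction

Many vehicles are steered by a vector that can neither vanish nor turn quickly. Examples are the velocity of a fixed-wing aircraft and the thrust of a rocket. Both restrictions matter in onboard trajectory planning, and together they make the optimal control problem nonconvex.

The first restriction alone is well understood. Lossless convexification replaces $|u|=\sigma$ by $|u|\le\sigma$ and proves that equality holds at the optimum [2], [3]. The theory has been extended to pointing constraints [4], convex state constraints [5], [6] and discrete time [7]; see [8] for a survey. These results allow the input to jump. A rate limit turns the input into a state, and its lower bound into a nonconvex state constraint, so they no longer apply. Successive convexification [9] can be used instead, but it does not guarantee global optimality. Replacing the set of headings by its convex hull is not always exact [10].

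The closest earlier work is that of Liu [1]. For a planar vehicle with prescribed speed and heading $|\theta|<\pi/2$, he takes $\cos\theta$ and $\sin\theta$ as variables, which makes the turn-rate limit linear, and relaxes the unit circle to a disc. He then selects a particular objective function to obtain exactness, and observes that general guidelines for this choice are lacking.

In [1] the steered vector drives two single integrators. We ask what else it may drive: *for which linear systems and objectives can a turn-rate limit be convexified without loss?* For the constraint $|\dot u|\le w|u|$ and a fixed final time, we obtain the following.

1. A linear matrix inequality (LMI) relaxes the constraint in every dimension, with a variable magnitude and no forward-motion assumption. It loses nothing if extra input in some admissible direction is harmless (Theorem 1).
2. A half-space condition on the primer vectors is necessary and sufficient for the relaxation to give the convex hull of the reachable set for all constraint data (Theorem 2 and Corollaries 1–2).
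3. When at most the end directions are prescribed and the primer does not vanish, inexactness requires the primer to turn both far and fast (Theorem 3).
4. For powered descent, we give sufficient conditions for exactness. In the absence of pointing and state constraints, one of them is explicit in the boundary data (Theorem 4).

To our knowledge, these are the first lossless convexification theorems for general linear systems that include a limit on the turn rate of the input.

The LMI is a homogenized, pointwise form of the standard semidefinite relaxation. Our folding step merges two components of a vector into their norm. That device is classical: it underlies the convexity inequality for gradients [11], and related arguments occur for harmonic maps into a hemisphere [12] and for sign-structured quadratic programs [13].

Section II states the problem, and Sec. III constructs the relaxation. Exactness is analyzed in Sec. IV and applied to powered descent in Sec. V. Section VI gives analytical examples, and Sec. VII concludes.

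## II. Problem Statement

On a fixed interval $[0,T]$, consider

$$\dot x=A(t)x+B(t)u+c(t),\qquad x(0)=x_0, \tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$ with $m\ge2$, and $A,B,c$ are continuous. Inputs are Lipschitz, and relations involving derivatives hold almost everywhere (a.e.). The transition matrix of $A$ is $\Phi$.

### A. Constraints

The magnitude $\sigma=|u|$ must satisfy

$$\sigma\in\Sigma, \tag{2}$$

where $\Sigma$ is a convex set of positive Lipschitz functions. It may consist of one prescribed profile. It may also be defined by $0<\rho_1\le\sigma\le\rho_2$, a throttle-rate bound or a fuel budget.

The rate limit is

$$|\dot u|\le w(t)\,|u|, \tag{3}$$

with $w$ positive, bounded and measurable. Writing $u=\sigma\tau$ with $|\tau|=1$, it becomes

$$|\dot\tau|\le\beta:=\sqrt{w^2-(\dot\sigma/\sigma)^2}. \tag{4}$$

We call $\beta$ the *available turn rate*. We discard from $\Sigma$ all profiles that violate $|\dot\sigma|\le w\sigma$.

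There may also be finitely many pointing constraints

$$a_j\cdot u(t)\ge\gamma_j\,\sigma(t),\qquad t\in T_j, \tag{5}$$

with unit axes $a_j$, constants $\gamma_j\in[-1,1]$ and sets $T_j\subset[0,T]$. Taking $\gamma_j=1$ and $T_j=\{0\}$ or $\{T\}$ prescribes the initial or final direction. We define

$$D=\{e\in\mathbb R^m:\ e\cdot a_j\ge0\text{ for all }j\},$$

so that $D=\mathbb R^m$ when there are no pointing constraints.

### B. Optimal control problem

Let $\mathcal X$ be the set of trajectories that meet the state and terminal constraints. We study

$$\text{Problem }\mathcal O:\quad \min\ J(x,\sigma)\quad\text{s.t. (1), (2), (3), (5)},\quad |u|=\sigma,\quad x\in\mathcal X .$$

Unless stated otherwise, $J$ and $\mathcal X$ are convex.

*Remark 1:* If $\sigma$ is prescribed, any turn-rate bound $\beta$ is obtained by setting $w^2=\beta^2+(\dot\sigma/\sigma)^2$. This includes the vehicle of [1] and a solid rocket. If $\sigma$ is free, (3) is a budget shared by turning and throttling. Separate limits $|\dot\tau|\le\omega$ and $|\dot\sigma|\le\nu\sigma$ are bracketed by placing the second in $\Sigma$ and taking $w=\omega$ or $w=\sqrt{\omega^2+\nu^2}$. Section III-C explains why some coupling is needed.

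## III. Convexification of the Rate Limit

### A. The relaxed problem

We replace $|u|=\sigma$ and (3) by

$$\begin{bmatrix}\sigma I_m&u&\dot u\\ u^T&\sigma&\dot\sigma\\ \dot u^T&\dot\sigma&w^2\sigma\end{bmatrix}\succeq0 . \tag{6}$$

The matrix is linear in $(\sigma,u,\dot\sigma,\dot u)$. We therefore obtain the convex problem

$$\text{Problem }\mathcal R:\quad \min\ J(x,\sigma)\quad\text{s.t. (1), (2), (5), (6)},\quad x\in\mathcal X .$$

A Lipschitz pair $(\sigma,u)$ satisfying (2), (5) and (6) is a *relaxed input*. It is *exact* if $|u|\equiv\sigma$.

By a Schur complement, (6) is equivalent to

$$\begin{bmatrix}\sigma^2-|u|^2&\sigma\dot\sigma-u\cdot\dot u\\ \sigma\dot\sigma-u\cdot\dot u&w^2\sigma^2-|\dot u|^2\end{bmatrix}\succeq0 . \tag{7}$$

Hence the exact inputs are precisely the inputs admitted in Problem $\mathcal O$. An exact optimal solution of Problem $\mathcal R$ is globally optimal for Problem $\mathcal O$.

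When $\beta>0$, a congruence turns (7) into a spectral-norm bound on $\tau=u/\sigma$:

$$\big\|\,[\,\tau\ \ \dot\tau/\beta\,]\,\big\|_2\le1 . \tag{8}$$

For a single component $z=\sin\theta$, this reads $z^2+\dot z^2/\beta^2\le1$. The same inequality results from eliminating the cosine variable in the relaxation of [1].

### B. Lifting and folding

The slack in (6) behaves as one additional component of the input.

*Lemma 1 (Lifting):* A Lipschitz pair $(\sigma,u)$ with $\sigma>0$ satisfies (6) if and only if there is a scalar Lipschitz function $h$ with

$$|u|^2+h^2=\sigma^2,\qquad |\dot u|^2+\dot h^2\le w^2\sigma^2 . \tag{9}$$

One can take $h=\sqrt{\sigma^2-|u|^2}$.

*Proof:* Under (9), the matrix in (7) is $(h,\dot h)^T(h,\dot h)$ plus a nonnegative diagonal matrix.

Conversely, put $G=\sigma^2-|u|^2$ and $k=(w^2\sigma^2-|\dot u|^2)^{1/2}$. Then (7) gives $G\ge0$ and $|\dot G|\le2k\sqrt G$. For $\epsilon>0$, the derivative of $\sqrt{G+\epsilon}$ is therefore at most $k$ in absolute value. Letting $\epsilon\to0$ gives $|h(t)-h(s)|\le\int_s^tk$ for $s<t$, which proves (9). ■

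*Lemma 2 (Folding):* Let $(\sigma,u)$ be a relaxed input, $h=\sqrt{\sigma^2-|u|^2}$, and $e\in D$ a unit vector. Set

$$u^e=u+\delta e,\qquad \delta=\sqrt{(e\cdot u)^2+h^2}-e\cdot u . \tag{10}$$

Then $(\sigma,u^e)$ is an exact input. Moreover $\delta\ge0$, and $\delta>0$ wherever $h>0$.

*Proof:* The map $(u,h)\mapsto u^e$ replaces the two coordinates $(e\cdot u,h)$ by their norm and fixes the others. It preserves norms and is 1-Lipschitz. Thus (9) gives $|u^e|=\sigma$ and $|\dot u^e|\le w\sigma$. The claims about $\delta$ are immediate. Finally, $a_j\cdot u^e\ge a_j\cdot u$, so (5) is preserved. ■

### C. Which rate limits can be convexified

Folding leaves the components orthogonal to $e$ unchanged. A convex relaxation can have this property only if the original constraint is already convex when viewed through one component.

To see which limits qualify, consider $|\dot u|\le F(\sigma,\dot\sigma)$, where $F>|\dot\sigma|$ is continuous on an open convex set $K\subset(0,\infty)\times\mathbb R$. Let $Z$ be the set of quadruples $(\sigma,\dot\sigma,u_1,\dot u_1)$ arising from vectors $u,\dot u$ with

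$$(\sigma,\dot\sigma)\in K,\qquad |u|=\sigma,\qquad u\cdot\dot u=\sigma\dot\sigma,\qquad|\dot u|\le F(\sigma,\dot\sigma).$$

*Proposition 1:* The set $Z$ is convex if and only if $F^2/\sigma$ is concave on $K$.

*Proof:* See Appendix A. ■

For (3), the function $F^2/\sigma=w^2\sigma$ is linear. For a pure turn-rate limit $|\dot\tau|\le\omega$ with free throttle, it equals $\omega^2\sigma+\dot\sigma^2/\sigma$, which is not concave.

*Remark 2:* In the latter case the reachable set itself can be nonconvex. Let $u_1$ drive a double integrator, whose final state is an invertible affine function of $\big(\int u_1,\int(t-T/2)u_1\big)$. Let $\rho_1\le\sigma\le\rho_2$.

The constant directions $\pm(1,0,\dots,0)$, with mutually time-reversed throttle profiles, reach points $(\pm s,\mu)$ with $\mu$ arbitrarily close to $(\rho_2-\rho_1)T^2/8$. To reach their midpoint, $u_1$ must vanish somewhere. Then $|u_1|\le\rho_2\omega T$, and so $\mu\le\rho_2\omega T^3/4$. Convexity therefore fails when $\omega T<(\rho_2-\rho_1)/(2\rho_2)$.

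## IV. Exact Relaxation

### A. Objectives with a harmless direction

*Theorem 1:* Suppose that a unit vector $e\in D$ has the following property. For every feasible point of Problem $\mathcal R$ and every Lipschitz $\delta\ge0$ with $|u+\delta e|\le\sigma$, replacing $u$ by $u+\delta e$ in (1) keeps $x\in\mathcal X$ and does not increase $J$.

Then (10) maps every feasible point of Problem $\mathcal R$ to a feasible point of Problem $\mathcal O$ with no greater cost. The optimal values coincide, and optimal solutions are mapped to optimal solutions. Convexity of $J$ and $\mathcal X$ is not required.

*Proof:* The first claim follows from Lemma 2 and the hypothesis. The others follow because Problem $\mathcal R$ is a relaxation of Problem $\mathcal O$. ■

*Remark 3:* For the planar vehicle of [1], Theorem 1 applies with $e$ along the $x$-axis if $\cos\theta_0\ge0$, the final heading is free, $x_f\ge x_0+\int v\,dt$, and the state constraints survive an advance in $x$. The cost on $y$ may then be arbitrary.

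The relaxation of [1] also needs some such condition. In the notation of that paper, take $v=w_{\max}=t_f=k_1=k_2=k_3=1$, $f(y)=y$, zero initial state and target $(1/2,0)$. The relaxed control $(u_1,u_2)=(1/2,0)$ costs zero. Every true trajectory has $|\theta(t)|\le t$, so it costs at least $\sin1-1/2-1/6>0$. The exactness proof in [1] does not cover arcs with $u_1=0$, on which both turn-rate inequalities are active.

### B. Primer vectors in a half-space

We call an integrable function $q:[0,T]\to\mathbb R^m$ a *primer* of a relaxed input $(\sigma,u)$ if $u$ maximizes $\int_0^Tq\cdot u\,dt$ among relaxed inputs with the same $\sigma$. For $p\in\mathbb R^n$, let

$$q_p(t)=B(t)^T\Phi(T,t)^Tp .$$

Then $p\cdot x(T)$ and $\int q_p\cdot u\,dt$ differ by a constant. Denote by $X_{\mathcal R}(\sigma)$ and $X_{\mathcal O}(\sigma)$ the sets of final states of (1) under relaxed and exact inputs with the given $\sigma$, ignoring $\mathcal X$.

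A linear terminal cost with no state constraints supplies a primer directly. The next lemma covers terminal constraints.

*Lemma 3:* Let $J$ depend only on $\sigma$, and let $\mathcal X$ constrain only $x(T)$. Suppose that dropping this constraint lowers the optimal value of Problem $\mathcal R$. Then every optimal solution has a primer $q_p$ with $p\ne0$.

*Proof:* Let $(\sigma,u)$ be optimal with final state $x^*$, and let a cheaper relaxed input reach $x_1$. If $x^*$ were interior to $X_{\mathcal R}(\sigma)$, that set would contain $(x^*-\epsilon x_1)/(1-\epsilon)$ for small $\epsilon>0$. Mixing the input that reaches this point with the cheaper input would reach $x^*$ at a cost below the optimum. Hence $x^*$ is a boundary point of the convex set $X_{\mathcal R}(\sigma)$, and a supporting hyperplane gives $p$. ■

*Theorem 2:* Let $q$ be integrable.

(a) If some $e\in D$ satisfies $e\cdot q>0$ a.e., every relaxed input with primer $q$ is exact. It is the only maximizer with its magnitude $\sigma$.

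(b) If some unit $e\in D$ satisfies $e\cdot q\ge0$ a.e., folding along $e$ never decreases $\int q\cdot u\,dt$.

(c) Suppose that $q$ is continuous and that no unit $e\in D$ satisfies $e\cdot q\ge0$ on $[0,T]$. Then, for the given axes $a_j$, there are $\sigma,w,\gamma_j,T_j$ for which some relaxed input gives a larger value of $\int q\cdot u\,dt$ than every exact input with the same $\sigma$.

*Proof:* Folding changes the integral by $\int\delta\,(e\cdot q)\,dt$, which proves (b). In case (a), this change is positive unless $h\equiv0$. The average of two maximizers is again a maximizer and hence exact, so the two coincide. Part (c) is proved in Appendix B. ■

Thus the forward-motion assumption of [1] is replaced by a condition on the primer.

*Corollary 1:* Fix (1) and the axes $a_j$. The identity

$$X_{\mathcal R}(\sigma)=\operatorname{conv}X_{\mathcal O}(\sigma) \tag{11}$$

holds for all $\sigma,w,\gamma_j,T_j$ if and only if, for every $p$, some unit $e\in D$ satisfies $e\cdot q_p\ge0$ on $[0,T]$.

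*Proof:* The set $X_{\mathcal O}(\sigma)$ is compact by the Arzelà–Ascoli theorem, and it lies in the convex set $X_{\mathcal R}(\sigma)$. Hence (11) holds exactly when their support functions agree. Apply Theorem 2(b) and (c). ■

When (11) holds, every convex set containing the true pairs $(\sigma,x(T))$ contains all the relaxed pairs. In these variables, no convex relaxation is tighter than (6).

*Corollary 2:* Let the components of $u$ drive separate integrator chains of lengths $1\le k_1\le\dots\le k_m$, without pointing constraints. Then (11) holds for all $\sigma$ and $w$ if and only if $k_j\le j$ for some $j$.

*Proof:* The components of $q_p$ are arbitrary polynomials of degrees less than $k_1,\dots,k_m$.

If $k_j\le j$, the first $j$ components lie in the $j$-dimensional space of polynomials of degree less than $j$. They are either dependent or a basis of that space. Some nontrivial combination of them is therefore identically $0$ or identically $1$.

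If $k_j>j$ for every $j$, let the $j$th component be the Legendre polynomial of degree $j$ on $[0,T]$. Every nontrivial combination is then nonzero and has zero mean, so it changes sign. ■

For example, with three inputs, (11) always holds for triple integrators and can fail for quadruple integrators. The vehicle of [1] has $k_1=1$.

### C. Primer vectors that turn

For a given rate limit, the half-space condition can be weakened considerably. In this subsection, the only pointing constraints allowed are a prescribed initial direction $a$ and a prescribed final direction $b$. Either may be absent.

Let $q$ be absolutely continuous and nowhere zero, and put $\hat q=q/|q|$. The *turning* of $q$ on a closed interval $I\subset[0,T]$ is

$$\Lambda(I)=\angle(a,\hat q(0))+\int_I|\dot{\hat q}|\,dt+\angle(\hat q(T),b). \tag{12}$$

The first term is included only if $0\in I$ and $a$ is prescribed. The last is included only if $T\in I$ and $b$ is prescribed. In those cases we say that $a$ or $b$ is *attached* to $I$.

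*Theorem 3:* Under the assumptions of this subsection, let $q$ be a primer of a relaxed input that is not exact. Then there is a nondegenerate closed interval $I\subset[0,T]$ such that

(i) the origin lies in the convex hull of $q(I)$ and the directions attached to $I$;

(ii) $\displaystyle\Lambda(I)\ge\max\Big\{\pi,\ \int_I\beta\,dt\Big\}$.

*Proof:* See Appendix C. ■

The proof finds two pursuits on the sphere. The lifted input chases an auxiliary unit vector, which in turn chases $-\hat q$. Section VI shows that neither threshold in (ii) can be multiplied by a factor greater than one.

For time-invariant systems, the theorem bounds the set of costates at which the relaxation can fail.

*Corollary 3:* Let $A,B$ be constant with $\operatorname{rank}B=m$, and allow at most prescribed end directions. Consider the unit vectors $p$ for which $q_p$ is a primer of some inexact relaxed input with $\beta\ge\beta_0>0$. They lie in a set of spherical measure at most $C\beta_0^{-(m-1)}$. If neither end direction is prescribed, the bound is $C\beta_0^{-2(m-1)}$. The constant $C$ depends only on $A,B,T$.

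*Proof:* See Appendix D. ■

This estimate concerns supporting hyperplanes of the reachable set. It does not bound the volume of exceptional targets.

## V. Application to Powered Descent

Consider a point mass in $\mathbb R^3$ with

$$\ddot r=u+g,\qquad r(0)=r_0,\qquad\dot r(0)=v_0,\qquad J=\int_0^T\sigma\,dt . \tag{13}$$

Here $g$ is constant gravity, $u$ is the thrust acceleration and $e_3$ points upward. The constraints are imposed on $u$, so mass variation is not modeled separately. A *pinpoint landing* requires $r(T)=\dot r(T)=0$ and has no other state constraints. Equivalently,

$$\int_0^Tu\,dt=m_0:=-v_0-gT,\qquad\int_0^Tt\,u\,dt=m_1:=r_0-\tfrac12gT^2 .$$

*Theorem 4:* The following hold for (13).

(a) Let all pointing axes satisfy $a_j\cdot e_3\ge0$. Allow arbitrary constraints on the horizontal motion. Suppose that altitude and vertical velocity are bounded only from below, by functions of time and horizontal position. Then folding along $e_3$ turns every optimal solution of Problem $\mathcal R$ into one of Problem $\mathcal O$.

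(b) If all pointing axes equal $e_3$, then (11) holds.

(c) Consider a pinpoint landing with any pointing constraints. Suppose that the target is interior to $\bigcup_{\sigma\in\Sigma}X_{\mathcal R}(\sigma)$. Suppose also that, for each $t_0\in[0,T]$, some cost-free velocity impulse $\Delta\in D$ applied at $t_0$ would lower the optimal value of Problem $\mathcal R$. Then every optimal solution is exact.

(d) Consider a pinpoint landing without pointing constraints. Let $w$ be constant and

$$\Sigma=\{\sigma:\ \rho_1\le\sigma\le\rho_2,\ |\dot\sigma|\le\nu\sigma\},\qquad 0\le\nu<w .$$

Every optimal solution of Problem $\mathcal R$ is exact if

$$|m_0|>\rho_1T\qquad\text{and}\qquad|m_0\times m_1|>\frac{\rho_2^2T^2}{\sqrt{w^2-\nu^2}} . \tag{14}$$

*Proof:* (a) Adding $\delta e_3$ with $\delta\ge0$ preserves the horizontal motion and lowers neither altitude nor vertical velocity. Theorem 1 applies.

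(b) The two horizontal components of $q_p$ are affine in $t$. As in Corollary 2, some horizontal unit vector $e$ satisfies $e\cdot q_p\ge0$. Since $e\in D$, Corollary 1 applies.

(c) Let $J^*$ be the optimal value. The pairs $(x(T),k)$ generated by relaxed inputs with $k\ge\int\sigma\,dt$ form a convex set, and $(0,J^*)$ is on its boundary. Thus

$$p\cdot x(T)\le p_0(k-J^*)$$

on this set, for some $(p,p_0)\ne0$ with $p_0\ge0$. The interiority assumption gives $p_0>0$. Taking $k=J^*$ shows that $q_p$ is a primer of every optimal solution.

An input that lands with the help of the impulse would, without it, reach $x(T)=-\Phi(T,t_0)B\Delta$. If its cost is below $J^*$, the inequality gives $q_p(t_0)\cdot\Delta>0$. The compact segment $q_p([0,T])$ therefore misses the closed convex cone generated by the vectors $-a_j$. Strict separation gives $e\in D$ with $e\cdot q_p>0$, and Theorem 2(a) applies.

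(d) The first inequality in (14) gives $J^*>\rho_1T$, while $(\sigma,u)\equiv(\rho_1,0)$ is a relaxed input. By Lemma 3, an optimal solution has a nonzero affine primer $q$. Suppose that this solution is inexact. A segment missing the origin lies in an open half-space, so Theorem 2(a) forces $q$ to vanish at some $t_0\in[0,T]$. After scaling, $q=(t-t_0)\xi$ with $|\xi|=1$.

Let $U=(u,h)/\sigma$ be the lift, and let $\phi\in[0,\pi]$ be its angle from $(-\xi,0)$. By Lemma 1, $U$ maximizes $-\int\sigma(t-t_0)\cos\phi\,dt$ among spherical curves of speed at most $\beta$.

Let $\tilde\phi$ be $\phi(t_0)+\int_{t_0}^t\beta$, truncated to $[0,\pi]$. It is realized by motion along a meridian. Also $\phi\le\tilde\phi$ after $t_0$, and $\phi\ge\tilde\phi$ before $t_0$. Optimality gives $\phi=\tilde\phi$.

While $0<\phi<\pi$, all the available speed is used to change $\phi$, so $U$ stays on one meridian. Hence

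$$u=\sigma(-\xi\cos\phi+\eta\sin\phi)$$

for a constant $\eta\perp\xi$ with $|\eta|\le1$. Since $\beta\ge\beta_0:=\sqrt{w^2-\nu^2}$, the component of $m_0$ orthogonal to $\xi$ has length at most $\int\sigma\sin\phi\,dt\le2\rho_2/\beta_0$.

Choose $t_*\in[0,T]$ with $\int(t-t_*)\sigma\sin\phi\,dt=0$. Then $m_1-t_*m_0$ is parallel to $\xi$ and has length at most $\rho_2T^2/2$. It follows that

$$|m_0\times m_1|=|m_0\times(m_1-t_*m_0)|\le\rho_2^2T^2/\beta_0,$$

which contradicts (14). ■

*Remark 4:* Take $\sigma,u$ piecewise linear and $w$ piecewise constant on $N$ intervals. Imposing (6) at both ends of each interval enforces it throughout, using $2N$ blocks of size $m+2$. In case (a), every such input that meets the state constraints folds to a feasible continuous-time trajectory. Glide-slope constraints are allowed there. So are horizontal keep-out zones with concave constraint functions, whose linearizations give convex inner approximations as in [1], [14]. We do not claim that the discretized optimizer itself is exact.

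## VI. Analytical Examples

### A. Comparison with the direct relaxation

Let $m=2$, $T=2$, $\sigma\equiv1$, $w=\pi/2$ and $q=(t-1,\,0.02)$, without pointing constraints. This corresponds to a planar double integrator with a linear terminal objective. By Theorem 2(a), the relaxation (6) is exact.

The direct relaxation $|u|\le1$, $|\dot u|\le w$ is not. It admits $u_2=0$ with $u_1$ equal to $\pi(t-1)/2$ truncated to $[-1,1]$. This gives the value $1-4/(3\pi^2)>0.86$.

Under (6), convexity and symmetry show that $\int(t-1)u_1\,dt$ has a maximizer with $u_1(1)=0$. For it, (8) gives $|u_1|\le\sin(\pi|t-1|/2)$. The true value is therefore at most $8/\pi^2+0.04<0.86$.

### B. Sharpness of Theorem 3

Let $m=2$, with no pointing constraints. A primer that rotates through any angle greater than $\pi$ lies in no closed half-plane. By Theorem 2(c), the threshold $\pi$ cannot be raised.

For the other threshold, let $\sigma\equiv1$, $q=(\cos t,\sin t)$ and $\beta=1-\epsilon$, where $0<\epsilon<0.1$. By (8), $u=\beta q$ is a relaxed input. Its value is $(1-\epsilon)T$.

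An exact input lags behind $q$ by an angle $\phi$ with $\epsilon\le\dot\phi\le2$. Consider a full revolution of $\phi$, of duration $s\le2\pi/\epsilon$. Its loss $\int(1-\cos\phi)\,dt$ is at least

$$\max\{\pi,\ (1-\cos1)(s-2/\epsilon)\}\ \ge\ \tfrac{\pi}{3}\,\epsilon s .$$

The inequality follows from the first term if $s\le3/\epsilon$ and from the second otherwise. For large $T$, every exact input therefore loses more than $\epsilon T$, so the relaxed maximizer is inexact. Yet $\Lambda(I)=(1-\epsilon)^{-1}\int_I\beta\,dt$ on every interval.

### C. A large divert on Mars

In SI units, take $g=(0,0,-3.71)$, $T=80$, $r_0=(2000,0,1500)$ and $v_0=(100,0,-75)$. Let $\rho_1=3$, $\rho_2=10$, $w=0.5$ and $\nu=0.3$. Then

$$m_0=(-100,0,371.8),\qquad m_1=(2000,0,13372).$$

Condition (14) holds, because $|m_0|>380>240$ and $|m_0\times m_1|>2\times10^6>1.6\times10^6$.

The affine input with these moments has $|u|<9.2$ and $|\dot u|<0.15$, so it satisfies (8) with $\sigma\equiv10$. Problem $\mathcal R$ is thus feasible, and it has a minimizer by compactness. By Theorem 4(d), every minimizer is a globally optimal rate-limited landing.

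## VII. Conclusions

The rate limit $|\dot u|\le w|u|$ has a small LMI relaxation whose slack is an additional input component. A half-space condition on the primer characterizes the systems for which this relaxation always gives the convex hull of the reachable set. With a nonvanishing primer and at most prescribed end directions, failure requires the primer to make a half turn while keeping pace with the available turn rate.

These results give global solutions of rate-limited powered descent under the conditions of Theorem 4. They concern continuous time and a fixed horizon, and we report no numerical experiments. Explicit exactness conditions for pinpoint landing with active state constraints remain to be found.

## Appendix A: Proof of Proposition 1

Put $\zeta=F^2/\sigma$, $y=(u_1,\dot u_1)^T$ and

$$N=\begin{bmatrix}\sigma&\dot\sigma\\ \dot\sigma&\zeta\end{bmatrix}\succ0 .$$

A point with $(\sigma,\dot\sigma)\in K$ lies in $Z$ exactly when $S=\sigma N-yy^T\succeq0$. Necessity follows by comparing both terms with the Gram matrix of $u,\dot u$. For sufficiency, take $u_2=\sqrt{S_{11}}$ and $\dot u_2=S_{12}/u_2$, with $\dot u_2=0$ if $u_2=0$, and set the remaining components to zero.

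This condition is equivalent to $\left[\begin{smallmatrix}\sigma&y^T\\ y&N\end{smallmatrix}\right]\succeq0$. It defines a convex set when $\zeta$ is concave.

Conversely, let $Z$ be convex. The support function $\sqrt{\sigma\,\xi^TN\xi}$ of its elliptical slices is then concave in $(\sigma,\dot\sigma)$ for each $\xi$. Take two points of $K$ with different ratios $\dot\sigma_i/\sigma_i$. For $\xi=(s,1)^T$,

$$\xi^TN_i\xi/\sigma_i=s^2+2s\,\dot\sigma_i/\sigma_i+\zeta_i/\sigma_i .$$

Choose $s$ so that the two values equal a common $k^2>0$. The support values are then $k\sigma_1$ and $k\sigma_2$. At the midpoint, concavity gives

$$\xi^TN\xi\ge k^2\sigma=\tfrac12\big(\xi^TN_1\xi+\xi^TN_2\xi\big).$$

The terms in $\sigma$ and $\dot\sigma$ cancel, leaving $\zeta\ge(\zeta_1+\zeta_2)/2$. By continuity this holds for all pairs of points, so $\zeta$ is concave. ■

## Appendix B: Proof of Theorem 2(c)

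Consider the vectors $\int\sigma q\,dt+\sum_j\mu_ja_j$, with $\sigma$ positive and Lipschitz and all $\mu_j>0$. They form a convex cone. If it were not all of $\mathbb R^m$, some unit $e$ would have nonnegative product with all of them. This would give $e\in D$ and $e\cdot q\ge0$, contrary to the hypothesis. We may therefore choose $\sigma$ and $\mu_j$ with

$$\int_0^T\sigma q\,dt=-\sum_j\mu_ja_j .$$

Set $\gamma_j=0$ and $T_j=\{0\}$, and choose $w$ so that $\beta\equiv\epsilon$. With $Q(t)=\int_t^T\sigma q\,ds$ and $u=\sigma\tau$, integration by parts gives

$$\int_0^Tq\cdot u\,dt=-\sum_j\mu_j\,a_j\cdot\tau(0)+\int_0^TQ\cdot\dot\tau\,dt . \tag{B1}$$

Let $\epsilon'=\epsilon/\sqrt{1+\epsilon^2T^2}$. Take $\tau(0)=0$ and $\dot\tau=\epsilon'Q/|Q|$, with $\dot\tau=0$ where $Q=0$. Then $|\tau|^2+|\dot\tau|^2/\epsilon^2\le1$, so (8) holds. This relaxed input has value $\epsilon'\int|Q|\,dt$.

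Suppose that exact inputs $\sigma\tau_\epsilon$ attain at least this value along a sequence $\epsilon\to0$. A subsequence of $\tau_\epsilon$ converges uniformly to a constant unit vector $e\in D$. The first term in (B1) is nonpositive, and $\dot\tau_\epsilon\perp\tau_\epsilon$. Hence

$$\epsilon'\int_0^T|Q|\,dt\le\epsilon\int_0^T|Q-(Q\cdot\tau_\epsilon)\tau_\epsilon|\,dt .$$

Dividing by $\epsilon$ and passing to the limit forces $e\cdot Q\equiv0$. Thus $e\cdot q\equiv0$, again contradicting the hypothesis. The strict inequality in (c) therefore holds for all small $\epsilon$. ■

## Appendix C: Proof of Theorem 3

Identify $\mathbb R^m$ with the first $m$ coordinates of $\mathbb R^{m+1}$. Let $U$ be the lift of Lemma 1 divided by $\sigma$. In this appendix, $h$ denotes its last coordinate. Thus $|U|=1$, $h\ge0$ and $h\not\equiv0$. Moreover, $h$ vanishes at each end where the direction is prescribed.

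*1) The maximum principle.* By Lemma 1, $U$ maximizes $\int\sigma q\cdot U\,dt$ among all spherical curves with speed at most $\beta$ and the prescribed ends. Competing curves need not have a nonnegative last coordinate. They are exactly the unit solutions, with those ends, of

$$\dot U=\beta WU,\qquad W^T=-W,\qquad\|W\|_2\le1 .$$

We impose $U(0)=a$ if $a$ is prescribed, and $|U(0)|=1$ otherwise. If $b$ is prescribed, we require $U(T)$ to lie on the open ray through $b$.

The dynamics are smooth in the state and bounded and measurable in time, and the control set is compact. The maximum principle [15, Theorem 6.2.1] gives $p_0\in\{0,1\}$ and an absolutely continuous $\lambda$, not both zero, such that

$$\dot\lambda=\beta W\lambda-p_0\sigma q$$

and $W$ maximizes $\beta\,\lambda\cdot WU$ a.e. The transversality conditions are as follows: $\lambda(0)$ is parallel to $U(0)$ if $a$ is absent, $\lambda(T)=0$ if $b$ is absent, and $\lambda(T)\cdot b=0$ if $b$ is prescribed.

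Put $P=\lambda-(\lambda\cdot U)U$. It vanishes at each free end, and

$$\dot U=\beta P/|P|\qquad\text{a.e. where }P\ne0 . \tag{C1}$$

Define $\Omega=\lambda U^T-U\lambda^T=PU^T-UP^T$. Where $\beta>0$ and $P\neq0$, we have $WU=P/|P|$. Skew symmetry and $\|W\|_2\le1$ then force $WP=-|P|U$, so $W$ commutes with $\Omega$. Thus $\beta(W\Omega-\Omega W)=0$ a.e., and

$$\dot\Omega=-p_0\sigma\,(qU^T-Uq^T). \tag{C2}$$

*2) The abnormal case.* If $p_0=0$, then $\lambda$ never vanishes. Hence $b$ is prescribed and $P(T)\ne0$. By (C2), $\Omega$ is a nonzero constant, so $a$ is prescribed as well. By (C1), $U$ follows one great circle at speed $\beta$.

It follows that $h(t)$ is a multiple of $\sin\int_0^t\beta$. Since $h\ge0$, $h\not\equiv0$ and $h(T)=0$, we obtain $\int_0^T\beta=\pi$ and $b=-a$. Both conclusions hold with $I=[0,T]$, the second by the triangle inequality. From now on, $p_0=1$.

*3) An auxiliary vector.* Let $P_h$ be the last coordinate of $P$. The last column of $\Omega$ is

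$$L=hP-P_hU\in\mathbb R^m,\qquad\text{and}\qquad\dot L=-\sigma hq . \tag{C3}$$

Since $h\not\equiv0$ and $q$ never vanishes, $L\not\equiv0$. Let $I=[t_1,t_2]$ be the closure of a connected component of $\{L\ne0\}$. On that component $P\ne0$, and we put $d=L/|L|$.

If $L(t_1)=0$, then (C3) and the continuity of $q$ give $d(t)\to-\hat q(t_1)$ as $t\downarrow t_1$.

If $L(t_1)\ne0$, then $t_1=0$, $a$ is prescribed, and $L(0)=-P_h(0)a$. We claim that $P_h(0)>0$. Let $t_*<T$ be the largest time such that $h=0$ on $[0,t_*]$. On that interval $L$ is constant and $|P_h|=|L|$, so $P_h$ keeps its sign. If the sign were negative, (C1) would give $\dot h\le0$ just after $t_*$. Since $h\ge0$, this contradicts the choice of $t_*$. Hence $d(0)=-a$.

The same argument in reversed time gives $d(t)\to\hat q(t_2)$ if $L(t_2)=0$. Otherwise $t_2=T$, $b$ is prescribed, and $d(T)=b$.

Integrating (C3) now yields

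$$\int_I\sigma hq\,dt+|L(t_1)|\,a+|L(t_2)|\,b=0,$$

where terms with zero coefficient are omitted. The weights are nonnegative, and they do not all vanish because $L\not\equiv0$ on $I$. This proves (i).

*4) The vector $d$ pursues $-\hat q$.* Equation (C3) gives

$$\dot d=-\frac{\sigma h}{|L|}\big(q-(q\cdot d)d\big).$$

Whenever $\dot d\ne0$, we have $d\ne\pm\hat q$, and $d$ moves along the shortest arc toward $-\hat q$. The locally absolutely continuous angle $\psi=\angle(d,-\hat q)$ therefore satisfies

$$\dot\psi\le-|\dot d|+|\dot{\hat q}| .$$

Where $\dot d=0$, this follows from the triangle inequality.

By step 3, $\psi$ starts at $0$ or at $\angle(a,\hat q(0))$. It ends at $\pi$ or at $\pi-\angle(\hat q(T),b)$. Integrating over compact subintervals and passing to the limit gives

$$\pi+\int_I|\dot d|\,dt\le\Lambda(I). \tag{C4}$$

*5) The lifted input pursues $d$.* By (C3), the component of $L$ orthogonal to $U$ is $hP$. Where $h>0$, we have $U\ne\pm d$, and (C1) says that $U$ moves toward $d$ at speed $\beta$. Thus $\chi=\angle(U,d)$ satisfies

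$$\dot\chi\le-\beta+|\dot d| . \tag{C5}$$

At almost every point of $I$ with $h=0$, we have $\dot h=0$ and $|P_h|=|L|>0$. Then (C1) gives $\beta=0$ and $\dot U=0$, so (C5) holds there too. Since $0\le\chi\le\pi$,

$$\int_I\beta\,dt\le\pi+\int_I|\dot d|\,dt .$$

Together with (C4), this proves (ii). ■

## Appendix D: Proof of Corollary 3

All constants below depend only on $A,B,T$. It suffices to treat large $\beta_0$.

The maps $p\mapsto q_p(t)$ have rank $m$, and their nonzero singular values are bounded below on $[0,T]$. For a fixed $t$, the unit vectors with $|q_p(t)|\le\eta$ therefore have measure $O(\eta^m)$. Using a time grid of spacing $\eta$, we obtain

$$\operatorname{meas}\{p:\ \min_t|q_p(t)|\le\eta\}=O(\eta^{m-1}). \tag{D1}$$

In particular, we may assume that $q_p$ never vanishes.

By the Cayley–Hamilton theorem, all functions $e\cdot q_p$ solve one scalar linear differential equation with constant coefficients. Each is either identically zero or has at most $N_0$ zeros on $[0,T]$, for a fixed $N_0$.

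The spherical Crofton formula [16] states that the length of $\hat q_p$ is $\pi$ times the mean number of these zeros over unit vectors $e$. Hence $\Lambda\le\pi(N_0+2)$. The interval in Theorem 3 then has length at most

$$\ell=\pi(N_0+2)/\beta_0<T .$$

Suppose that no direction is attached to this interval. By (i), some convex combination $\sum_i\mu_iq_p(t_i)$ vanishes. Taylor expansion about $\bar t=\sum_i\mu_it_i$ gives $|q_p(\bar t)|=O(\ell^2)$. By (D1), such vectors $p$ have measure $O(\ell^{2(m-1)})$.

Otherwise exactly one direction is attached, say $a$. Then (i) places $q_p(0)$ within $O(\ell)$ of the line through $a$. This restricts $m-1$ independent linear functions of $p$ to size $O(\ell)$, which defines a set of measure $O(\ell^{m-1})$. The case of $b$ is the same. ■
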